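\documentclass[twocolumn,amsmath,amssymb]{revtex4}

\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Minimum Energy Pulses for Bloch Equations without Longitudinal Relaxation:\\ a Proof by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Stefanatos found the minimum energy $\pi/2$ and $\pi$ pulses that retain a fraction $0<r<1$ of the magnetization, for the resonant Bloch equations with transverse relaxation only and with no bound on amplitude or duration. We prove his feedback law and his formulas for duration and energy by completing one square, without Pontryagin's Maximum Principle. The same identity shows that these pulses are globally optimal and unique up to phase and time shift. They have infinite duration, and pulses of finite duration with exactly the same endpoints approach their energy arbitrarily closely.
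\end{abstract}

\maketitle

Pulses that perform best in the presence of relaxation are usually found with Optimal Control Theory \cite{Pontryagin,Khaneja}. Stefanatos \cite{Stefanatos} used it to obtain the minimum energy $\pi/2$ and $\pi$ pulses for a spin with purely transverse relaxation, and later work treats bounded amplitudes \cite{StefanatosLi} and longitudinal relaxation \cite{Bonnard,Weiss}. The two derivations of his result that we know \cite{Stefanatos,StefanatosLi} pass to spherical coordinates, solve the necessary conditions of the Maximum Principle for a costate, select a root on physical grounds, and evaluate a series of integrals. Here we replace these steps by one identity, Eq.~(\ref{identity}), and one explicit solution, Eq.~(\ref{arc}). Completing the square is the classical device of linear-quadratic control. The observation that makes it work for this bilinear system is that the endpoints alone fix the time integral of the squared transverse magnetization.

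Let $R>0$ be the transverse relaxation rate. On resonance and without longitudinal relaxation, the magnetization $\mathbf{M}$ responds to a transverse field $(\omega_x,\omega_y)$ according to
\begin{equation}
\label{bloch}
\begin{aligned}
\dot{M}_x&=-RM_x-\omega_yM_z,\\
\dot{M}_y&=-RM_y+\omega_xM_z,\\
\dot{M}_z&=\omega_yM_x-\omega_xM_y.
\end{aligned}
\end{equation}
We write $M=|\mathbf{M}|$, $M_\perp=(M_x^2+M_y^2)^{1/2}=M\sin\theta$ and $M_z=M\cos\theta$. A pulse is any square integrable field on a time interval with ends $t_i<t_f$, and its energy is
\[
E=\frac12\int_{t_i}^{t_f}(\omega_x^2+\omega_y^2)\,dt .
\]
The interval is free. It may be infinite, in which case values at its ends are understood as limits.

Fix $0<r<1$. The problem of \cite{Stefanatos} is to minimize $E$ over the pulses that take $\mathbf{N}=(0,0,1)$ to a point with $M=r$ and $\theta=\pi/2$ or $\pi$. Since (\ref{bloch}) is linear in $\mathbf{M}$, the unit initial length is only a normalization. Since (\ref{bloch}) and $E$ are invariant under rotations about the $z$-axis, we may take the target to be $\mathbf{F}=(0,r,0)$ or $\mathbf{F}=(0,0,-r)$. We will prove that the optimal pulse exists, is unique up to phase and time shift, and obeys the feedback law (\ref{feedback}), (\ref{kappa}). Its duration, after truncation near the poles, is (\ref{Thalf}) or (\ref{Tpi}), and its energy is (\ref{energies}). These formulas are the results of \cite{Stefanatos}.

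Consider first a pulse between any two points for which
\[
\Delta=M_z(t_i)-M_z(t_f),\qquad D=M^2(t_i)-M^2(t_f)
\]
are both positive. From (\ref{bloch}) we have $d(M^2)/dt=-2RM_\perp^2$. Integrating this relation and the equation for $M_z$ gives
\begin{equation}
\label{balance}
\int M_\perp^2\,dt=\frac{D}{2R},\qquad
\int(\omega_xM_y-\omega_yM_x)\,dt=\Delta .
\end{equation}
Put $b=D/(2\Delta)$. Expanding the squares and using (\ref{balance}), we get
\begin{multline}
\label{identity}
\frac12\int\Big[\Big(\omega_x-\frac{R}{b}M_y\Big)^2+\Big(\omega_y+\frac{R}{b}M_x\Big)^2\Big]dt\\
=E-\frac{R\Delta}{b}+\frac{RD}{4b^2}=E-\frac{R\Delta^2}{D}.
\end{multline}
Hence every pulse between the two points satisfies
\begin{equation}
\label{bound}
E\geq R\Delta^2/D,
\end{equation}
with equality if and only if, for almost all $t$,
\begin{equation}
\label{linear}
\omega_x=\frac{R}{b}M_y,\qquad \omega_y=-\frac{R}{b}M_x .
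\end{equation}
The bound (\ref{bound}) is the Cauchy--Schwarz inequality applied to (\ref{balance}), in the spirit of the speed limits of \cite{Hamazaki}.

Equality is realized on circles. Under (\ref{linear}), the Bloch equations become
\begin{equation}
\label{closed}
\dot{M}_{x,y}=\frac{R}{b}(M_z-b)M_{x,y},\qquad
\dot{M}_z=-\frac{R}{b}M_\perp^2 ,
\end{equation}
and they conserve $M_\perp^2+(M_z-b)^2$. For any $\rho>0$, with $\gamma=R\rho/b$, differentiation shows that
\begin{equation}
\label{arc}
\begin{aligned}
\mathbf{M}(t)&=(0,\ \rho\sech\gamma t,\ b-\rho\tanh\gamma t),\\
(\omega_x,\omega_y)&=(\gamma\sech\gamma t,\ 0)
\end{aligned}
\end{equation}
satisfies (\ref{linear}) and (\ref{closed}). This type of solution is known from Bloom's theory of radiation damping \cite{Bloom}, whose equations are (\ref{closed}) with the sign of the feedback reversed. As $t$ runs over the real line, $\mathbf{M}$ descends the half circle with center $(0,0,b)$ and radius $\rho$ in the half plane $M_x=0$, $M_y\geq0$.

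Now let the two endpoints lie in this half plane. Their squared distances from $(0,0,b)$ differ by $D-2b\Delta=0$, so both lie on one such half circle. Therefore \emph{an arc of (\ref{arc}) joins them with energy exactly $R\Delta^2/D$, the least possible, and it takes finite time when neither lies on the $z$-axis.}

We apply this to the endpoints $\mathbf{N}$ and $\mathbf{F}$. Here $D=1-r^2$ and $\rho=1-b$, so that
\begin{equation}
\label{parameters}
\begin{aligned}
\pi/2:&\quad \Delta=1, & b&=\frac{1-r^2}{2}, & \rho&=\frac{1+r^2}{2},\\
\pi:&\quad \Delta=1+r, & b&=\frac{1-r}{2}, & \rho&=\frac{1+r}{2}.
\end{aligned}
\end{equation}
The pulse (\ref{arc}) with these parameters is globally optimal. It starts at $t_i=-\infty$. The $\pi/2$ pulse stops at the time $t_*$ at which $M_z=0$, and the $\pi$ pulse continues to $t_f=+\infty$.

Any optimal pulse must attain equality in (\ref{bound}). Its trajectory thus solves (\ref{closed}) and stays at distance $\rho$ from $(0,0,b)$. By (\ref{balance}) it has $M_\perp>0$ at some time, and after a rotation about the $z$-axis it passes at that time through a point of (\ref{arc}). Solutions of the smooth autonomous system (\ref{closed}) are determined by one point, so the pulse is (\ref{arc}) up to phase and time shift.

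To express the amplitude $\omega=RM_\perp/b$ in terms of $\theta$, define $\kappa>0$ by $b^2\kappa^2=\rho^2-b^2$. The equation of the circle reads $M^2-2bM\cos\theta=b^2\kappa^2$. Its only positive root is $M=b(\cos\theta+\sqrt{\cos^2\theta+\kappa^2})$, the polar form of the trajectory given in Eq.~(21) of \cite{StefanatosLi}. Multiplying by $(R/b)\sin\theta$ yields the feedback law
\begin{equation}
\label{feedback}
\omega=R\sin\theta\left(\cos\theta+\sqrt{\cos^2\theta+\kappa^2}\right).
\end{equation}
By (\ref{parameters}), $b\kappa$ equals $r$ for the $\pi/2$ pulse and $\sqrt r$ for the $\pi$ pulse, so
\begin{equation}
\label{kappa}
\kappa_{\pi/2}=\frac{2r}{1-r^2},\qquad \kappa_\pi=\frac{2\sqrt r}{1-r}.
\end{equation}

The poles are reached only asymptotically. As in \cite{Stefanatos}, we therefore measure the duration from $\theta=\epsilon$ to $\theta=\pi/2$ or to $\theta=\pi-\epsilon$. Since $\tanh\gamma t_*=b/\rho$, Eq.~(\ref{arc}) gives
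\[
\cot\theta=\frac{b}{\rho}\cosh\gamma t-\sinh\gamma t=\frac{b\kappa}{\rho}\sinh\gamma(t_*-t).
\]
The passages from $\epsilon$ to $\pi/2$ and from $\pi/2$ to $\pi-\epsilon$ thus each take the time
\[
\frac1\gamma\arsinh\frac{\rho\cot\epsilon}{b\kappa}
=\frac{b}{R\rho}\ln\frac{2\rho}{b\kappa\epsilon}+O(\epsilon^2)
\]
as $\epsilon\to0$, with $r$ and $R$ fixed. Inserting (\ref{parameters}), and doubling for the $\pi$ pulse, we obtain
\begin{align}
\label{Thalf}
T_{\pi/2}&=\frac{1-r^2}{R(1+r^2)}\ln\frac{1+r^2}{r\epsilon}+O(\epsilon^2),\\
\label{Tpi}
T_{\pi}&=\frac{1-r}{R(1+r)}\ln\frac{(1+r)^2}{r\epsilon^2}+O(\epsilon^2).
\end{align}

The minimum energies require no further integration. They are the values of $R\Delta^2/D$, namely
\begin{equation}
\label{energies}
E_{\pi/2}=\frac{R}{1-r^2},\qquad E_\pi=R\,\frac{1+r}{1-r}.
\end{equation}

By uniqueness, no pulse of finite duration attains (\ref{energies}). These values are nevertheless the infima over such pulses, with the endpoints $\mathbf{N}$ and $\mathbf{F}$ met exactly. To see this, consider the constant field $(\omega_x,\omega_y)=(R,0)$ acting for a short time $\delta$. It carries $\mathbf{N}$ to a point $\mathbf{P}$, and it carries some point $\mathbf{Q}$ to $\mathbf{F}$. Both points have $M_x=0$. For small $\delta$ both also have $M_y>0$, because $\dot{M}_y=R>0$ at $\mathbf{N}$, while at $\mathbf{F}$ either $M_y=r>0$, or $M_y=0$ and $\dot{M}_y=-Rr<0$. As $\delta\to0$ we have $\mathbf{P}\to\mathbf{N}$ and $\mathbf{Q}\to\mathbf{F}$, so the differences $\Delta_\delta,D_\delta$ of the pair $\mathbf{P},\mathbf{Q}$ tend to $\Delta,D>0$. For small $\delta$, an arc of the form (\ref{arc}) then joins $\mathbf{P}$ to $\mathbf{Q}$ in finite time. The three pieces together take $\mathbf{N}$ to $\mathbf{F}$ with energy $R^2\delta+R\Delta_\delta^2/D_\delta$, which tends to (\ref{energies}). This completes the proof.

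In summary, when relaxation is purely transverse and the amplitude and duration are free, the minimum energy $\pi/2$ and $\pi$ pulses follow from the two balance laws (\ref{balance}). The optimal field is proportional to the transverse magnetization, its shape is a hyperbolic secant, and its trajectory is a circular arc. The excess energy of any other pulse with the same endpoints is exactly the left side of (\ref{identity}). A time dependent resonance offset changes neither balance law, so it cannot lower the energies (\ref{energies}). Longitudinal relaxation changes both, and is not covered by this argument.

\begin{thebibliography}{9}

\bibitem{Pontryagin}
L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, and E. F. Mishchenko, {\it The Mathematical Theory of Optimal Processes} (Interscience, New York, 1962).

\bibitem{Khaneja}
N. Khaneja, T. Reiss, B. Luy, and S. J. Glaser, J. Magn. Reson. 162, 311 (2003).

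\bibitem{Stefanatos}
D. Stefanatos, Phys. Rev. A 80, 045401 (2009); arXiv:0908.3167.

\bibitem{StefanatosLi}
D. Stefanatos and J.-S. Li, {\it Constrained Minimum-Energy Optimal Control of the Dissipative Bloch Equations}, arXiv:1001.4461 (2010).

\bibitem{Bonnard}
B. Bonnard, O. Cots, N. Shcherbakova, and D. Sugny, J. Math. Phys. 51, 092705 (2010).

\bibitem{Weiss}
R. Wei{\ss}, S. Wimberger, and D. Gu\'ery-Odelin, {\it Cooperative control of dissipative qubits: steering along the fastest dissipative contraction}, arXiv:2606.30073 (2026).

\bibitem{Hamazaki}
R. Hamazaki, {\it Speed Limits for Macroscopic Transitions}, arXiv:2110.09716 (2021).

\bibitem{Bloom}
S. Bloom, J. Appl. Phys. 28, 800 (1957).

\end{thebibliography}

\end{document}
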